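\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}

\title{Sub-Communities, Criteria, and Peer Review:\\ A Complexity Threshold at Four Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conference that serves both theorists and experimentalists may want more than one rule for turning criteria scores into recommendations. Noothigattu, Shah, and Procaccia learn a single monotonic mapping by minimizing an $L(p,q)$ loss, and ask for efficient algorithms when the reviewers form $K$ unknown sub-communities. We show that the answer turns on the number of criteria. We take real-valued criteria scores, recommendations in $[0,1]$, and fixed finite rational $p,q$. The algorithm is allowed an additive error $\varepsilon$ and any constant number of mappings. With at most three criteria, a randomized polynomial-time algorithm finds $2^{O(K/\varepsilon^2)}$ mappings whose expected normalized loss is within $\varepsilon$ of the best $K$ mappings. With four criteria, no constant number of mappings gives such a guarantee for all $\varepsilon$, for any $K\ge2$, unless $\mathrm{NP}=\mathrm{RP}$. The failure is as large as it can be. Using the recently announced hardness of 2-to-1 games with perfect completeness, we show that even when four mappings reproduce every review, it is NP-hard to find a constant number of mappings that improve by $\varepsilon$ on always recommending $1/2$.
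\end{abstract}

\section{Introduction}

Two reviewers can agree on how novel, how sound, and how well written a paper is, and still disagree on whether to accept it. Lee~\cite{Lee} calls this \emph{commensuration bias}. Noothigattu, Shah, and Procaccia~\cite{NSP} propose to remove it by learning one monotonic mapping from criteria scores to recommendations and applying it to all reviews. Their mapping minimizes an $L(p,q)$ loss, and their axioms select $p=q=1$. The optimization problem is convex, so it can be solved efficiently for any number of criteria.

Some of the disagreement, however, is deliberate. Theorists and experimentalists weigh the criteria differently, and program chairs may wish to respect that. The authors of~\cite{NSP} therefore suggest learning several mappings, together with an unknown partition of the reviewers into sub-communities. They leave the design of efficient algorithms for this mixture model as an open problem.

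Exact optimization is too much to ask. When the score vectors are pairwise incomparable, monotonicity imposes nothing, and the task is to cluster vectors with missing entries. For three or more clusters, that problem has no finite approximation ratio unless $\mathrm{P}=\mathrm{NP}$~\cite{LS,CO}. For two clusters it contains the minimum error correction problem of haplotype assembly, which is also hard to approximate~\cite{BDK}. But these results need not worry a program chair, who would hardly mind a slightly larger average error or a few more mappings than necessary. This leads to the following question.

\begin{quote}
Can one efficiently find a bounded number of monotonic mappings that explain the reviews almost as well as the best $K$ mappings do?
\end{quote}

Our main result is a characterization. For real-valued criteria, bounded recommendations, $K\ge 2$, and finite rational $p,q$, the answer is positive \emph{if and only if} there are at most three criteria, assuming $\mathrm{NP}\ne\mathrm{RP}$.

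The lower bound is the strongest possible in terms of loss. Take four criteria, binary recommendations, and a sufficiently large constant number of reviews per reviewer. It is NP-hard to tell a dataset that four mappings fit perfectly from one on which a prescribed constant number of mappings have loss at least $1/2-\varepsilon$. A loss of $1/2$ is attained by ignoring the data. This statement holds for every $L(p,q)$ loss and uses a recent preprint on 2-to-1 games~\cite{OAI}. The characterization itself needs only the published theorem on such games~\cite{DKKMS,KMS}.

The positive result explains why the earlier hardness constructions could not give this lower bound. They can be realized with two criteria, so they become easy under our relaxations. The remaining difficulty comes from the monotonicity constraints, and it first appears in dimension four.

Earlier work on this framework concerns a single mapping. Barcel\'o et al.~\cite{BDRS} examine its axioms when reviewers disagree on criteria scores, and Kitch and Shah~\cite{KS} give statistical guarantees. A transition between dimensions three and four is known for a different question, the number of edges in dominance graphs without large bicliques~\cite{BCSTT,CH}.

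Our proofs combine standard tools with two geometric statements that we believe are new. The algorithm solves a semidefinite program and groups reviewers by random hyperplanes, in the tradition of~\cite{KarMS,RS}. Its analysis uses chaining~\cite{Dud} and a splitting property of three-dimensional orders (Claim~\ref{cl:split}). That property rests on a fact from social choice: the majority tournament of three voters has a dominating set of size at most three~\cite{ABKKW}. The lower bound uses the coloring reduction of Dinur, Mossel, and Regev~\cite{DMR} and a representation of arbitrary bounded-degree graphs with four criteria (Lemma~\ref{lem:embed}). The representation adapts the digit-reversal point sets used in range searching~\cite{Cha}.

\section{Our Framework}

We follow the model of~\cite{NSP}. Each reviewer $i\in\mathcal R$ reviews a nonempty set $P(i)$ of papers. To each $a\in P(i)$ she gives \emph{criteria scores} $x_{ia}\in\R^d$ and an \emph{overall recommendation} $y_{ia}$, scaled to lie in $[0,1]$. Inputs are rational, and $N=\sum_i|P(i)|$ is the number of reviews. Score vectors are ordered coordinatewise, and $f:\R^d\to\R$ is \emph{monotonic} if $x\le x'$ implies $f(x)\le f(x')$. The reviews of each individual reviewer agree with some monotonic function.

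A \emph{mapping} is a monotonic function $f:\R^d\to[0,1]$. Restricting the range costs nothing, since clipping to $[0,1]$ preserves monotonicity and increases no error. An algorithm specifies a mapping by its values at the observed score vectors.

\subsection{Loss Functions}

For an array $e=(e_{ia})$ indexed by reviews, and $p,q\in[1,\infty]$, let
\[
\|e\|_{p,q}=\frac{\Big[\sum_{i}\big(\sum_{a\in P(i)}|e_{ia}|^p\big)^{q/p}\Big]^{1/q}}{\Big[\sum_i|P(i)|^{q/p}\Big]^{1/q}},
\]
with the usual conventions for infinite exponents. The numerator is the $L(p,q)$ loss of~\cite{NSP}. The denominator gives the all-ones array norm $1$. The \emph{loss} of mappings $f_1,\dots,f_K$ is
\[
\min_{\sigma:\mathcal R\to[K]}\ \big\|\big(y_{ia}-f_{\sigma(i)}(x_{ia})\big)_{i,a}\big\|_{p,q},
\]
where $\sigma$ assigns reviewers to sub-communities. We write $\OPT_K$ for the least loss of $K$ mappings.

For $K=1$ this is $L(p,q)$ aggregation. For $p=q=1$ the loss is the mean absolute error per review. The constant mapping $1/2$ shows that $\OPT_1\le1/2$ for all $p,q$.

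\subsection{Approximation Schemes}

\begin{definition}
Fix $p,q,d$, and $K$. An \emph{approximation scheme} provides, for every $\varepsilon>0$, a constant $K'$ and a randomized polynomial-time algorithm with the following guarantee. On every dataset with $d$ criteria, it returns at most $K'$ mappings whose expected loss is at most $\OPT_K+\varepsilon$.
\end{definition}

The constant $K'$ may depend arbitrarily on the fixed parameters and on $\varepsilon$, but not on the dataset. In particular, an algorithm cannot give each reviewer her own mapping.

\section{Main Result}

\begin{theorem}\label{thm:main}
Assume $\mathrm{NP}\ne\mathrm{RP}$. Let $p,q\in[1,\infty)$ be rational and let $K\ge2$. Then $L(p,q)$ aggregation with $K$ sub-communities and $d$ criteria has an approximation scheme if and only if $d\le3$.
\end{theorem}

The two directions follow from Lemmas~\ref{lem:pos} and~\ref{lem:neg}, each of which says more than the theorem requires. We begin with the `if' direction, which needs no complexity assumption.

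\subsection{$d\le3$ Admits an Approximation Scheme}

\begin{lemma}\label{lem:pos}
Let $d\le3$, let $p,q\in[1,\infty)$ be rational, and fix $K\ge1$ and $\varepsilon\in(0,1)$. A randomized polynomial-time algorithm returns $2^{O(K\max\{p,q\}/\varepsilon^2)}$ mappings whose expected loss is at most $\OPT_K+\varepsilon$.
\end{lemma}

The plan is to give each reviewer a monotonic function through a convex relaxation, and then to approximate these functions by a bounded number of random functions. The random functions are accurate at typical points, but they are not monotonic. We show that each review has a set of checkpoints on which the approximation is uniformly accurate, and that any two comparable reviews have matching checkpoints between them. This is enough to restore monotonicity.

\begin{proof}
By adding constant criteria, assume $d=3$. Let $\Gamma=\Gamma_1\times\Gamma_2\times\Gamma_3$, where $\Gamma_j$ is the set of scores observed on criterion $j$. Thus $|\Gamma|\le N^3$. We write $|\cdot|$ for Euclidean length and $\|X\|_{L^m}=(\E|X|^m)^{1/m}$ for moments. The letter $C$ denotes absolute constants. The claims below are proved after the main argument.

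\medskip\noindent\emph{The relaxation.} The variables are vectors $\bu_i$ for $i\in\mathcal R$, vectors $\bv_x$ for $x\in\Gamma$, and numbers $\phi(x)$ for $x\in\Gamma$. Write $h_i(x)=\langle\bu_i,\bv_x\rangle$. We minimize $\|(y_{ia}-h_i(x_{ia}))\|_{p,q}$ subject to
\begin{align}
&|\bu_i|^2\le1,\qquad |\bv_x|^2\le K,\qquad 0\le\phi(x)\le K, \label{eq:c1}\\
&|\bv_x-\bv_{x'}|^2\le\phi(x')-\phi(x) &&\text{for all }x\le x', \label{eq:c2}\\
&0\le h_i(x)\le h_i(x')\le1 &&\text{for all }i\text{ and }x\le x'. \label{eq:c3}
\end{align}
The constraints are linear in $\phi$ and the Gram matrix of the vectors, and the objective is convex. By~\eqref{eq:c2}, $\phi$ is monotonic.

\begin{claim}\label{cl:relax}
The optimum is at most $\OPT_K$. A feasible solution within any fixed additive error of the optimum can be found in polynomial time.
\end{claim}

\noindent\emph{The algorithm.} Let $m=\max\{p,q\}$, and let $t=\lceil C_0Km/\varepsilon^2\rceil$ for a sufficiently large absolute constant $C_0$.
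\begin{enumerate}
\item Find a feasible solution of value at most $\OPT_K+\varepsilon/4$. Extend each $\bu_i$ to a unit vector using a new orthogonal direction. This does not change $h_i$.
\item Draw independent standard Gaussian vectors $\bg_1,\dots,\bg_t$. Group the reviewers by their sign patterns $b(i)=(\operatorname{sgn}\langle\bg_s,\bu_i\rangle)_{s\le t}$.
\item Run ordinary $L(p,q)$ aggregation on each of the at most $2^t$ groups.
\end{enumerate}
We analyze Steps 2 and 3 in exact arithmetic. Since the loss is at most $1$, carrying them out to polynomially many bits adds at most $\varepsilon/4$ to its expectation.

\medskip\noindent\emph{Checkpoints.} The dimension enters only through the next claim. A set $D\subseteq\Gamma$ is a \emph{down-set} if $x\le x'\in D$ implies $x\in D$.

\begin{claim}\label{cl:split}
Let $D\subseteq\Gamma$ be a down-set. One can assign to each $x\in\Gamma$ a set $S_D(x)\subseteq\Gamma$ of at most three points, all comparable with $x$, with the following property. Whenever $x\le x'$, $x\in D$, and $x'\notin D$, there is a point $z$ with $x\le z\le x'$ such that
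\[
z\in S_D(x)\setminus D\qquad\text{or}\qquad z\in S_D(x')\cap D.
\]
\end{claim}

In words, one of the two points can cross the boundary of $D$ toward the other, using one of three moves chosen without knowledge of the other. Applying this repeatedly to sublevel sets of $\phi$ produces the checkpoints.

\begin{claim}\label{cl:check}
There are nonempty sets $T(z)\subseteq\Gamma$ for $z\in\Gamma$, determined by the solution from Step 1, with the following properties.
\begin{itemize}
\item[(i)] If $z\le z'$, then there are $x\in T(z)$ and $x'\in T(z')$ with $z\le x\le x'\le z'$ and $\bv_x=\bv_{x'}$.
\item[(ii)] If $\bg$ is a standard Gaussian vector in any subspace, then for every $z$ and every $m\ge1$,
\[
\Big\|\max_{x\in T(z)}|\langle\bg,\bv_x\rangle|\Big\|_{L^m}\le C\sqrt{Km}.
\]
\end{itemize}
\end{claim}

For a sign pattern $b\in\{\pm1\}^t$ and a review $(i,a)$, define
\[
\bw_b=\frac{\sqrt{\pi/2}}{t}\sum_{s=1}^t b_s\bg_s,
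\qquad
e_{ia}=\max_{x\in T(x_{ia})}\big|\langle\bw_{b(i)},\bv_x\rangle-h_i(x)\big|.
\]

\begin{claim}\label{cl:error}
Every review satisfies $\|e_{ia}\|_{L^m}\le C\sqrt{Km/t}$.
\end{claim}

We choose $C_0$ so that this bound is at most $\varepsilon/2$.

\medskip\noindent\emph{Restoring monotonicity.} Consider reviews $(i,a)$ and $(i',a')$ with $b(i)=b(i')=b$ and $x_{ia}\le x_{i'a'}$. Let $x,x'$ be the points that Claim~\ref{cl:check}(i) gives for these score vectors. By~\eqref{eq:c3},
\begin{equation}\label{eq:pair}
\begin{split}
h_i(x_{ia})-e_{ia}\le h_i(x)-e_{ia}&\le\langle\bw_b,\bv_x\rangle\\
&=\langle\bw_b,\bv_{x'}\rangle\le h_{i'}(x')+e_{i'a'}\le h_{i'}(x_{i'a'})+e_{i'a'}.
\end{split}
\end{equation}
For $z\in\R^3$, put
\[
f_b(z)=\max\Big(\{0\}\cup\{h_i(x_{ia})-e_{ia}:\ b(i)=b,\ a\in P(i),\ x_{ia}\le z\}\Big).
\]
This is a mapping. Its definition and~\eqref{eq:pair} give $|f_{b(i)}(x_{ia})-h_i(x_{ia})|\le e_{ia}$ for every review. The $q$th power of the loss is additive over groups, so Step 3 does at least as well as the mappings $f_b$. By the triangle inequality, its loss is at most $\OPT_K+\varepsilon/4+\|e\|_{p,q}$.

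It remains to bound $\E\|e\|_{p,q}$. Since $m\ge p$, Minkowski's inequality gives
\[
\Big\|\sum_{a\in P(i)}e_{ia}^p\Big\|_{L^{m/p}}\le|P(i)|(\varepsilon/2)^p.
\]
Since $m\ge q$, it follows that $\E(\sum_a e_{ia}^p)^{q/p}\le|P(i)|^{q/p}(\varepsilon/2)^q$. Summing over $i$ and applying Jensen's inequality yields $\E\|e\|_{p,q}\le\varepsilon/2$. Together with the numerical error, the expected loss is at most $\OPT_K+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:relax}]
Let $f_1,\dots,f_K$ and $\sigma$ be optimal. Work in $L^2([K]\times[0,1])$, with counting measure times Lebesgue measure. Let $\bu_i$ be the indicator of $\{\sigma(i)\}\times[0,1]$, let $\bv_x$ be the indicator of $\{(c,\theta):\theta<f_c(x)\}$, and let $\phi(x)=\sum_c f_c(x)$. Then $h_i=f_{\sigma(i)}$ on $\Gamma$. All constraints hold, with equality in~\eqref{eq:c2}.

The feasible region is bounded, and it contains an explicit ball of inverse-polynomial radius. To find its center, let $\rho(x)$ be the rank of $x$ in a linear extension of $\Gamma$, divided by $|\Gamma|+1$. Take orthonormal vectors $\mathbf e,\mathbf e_i,\mathbf e_x$, and set
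\[
\phi=\rho,\qquad \bu_i=\mathbf e/2+\delta\mathbf e_i,\qquad \bv_x=\rho(x)\mathbf e+\delta\mathbf e_x
\]
for a small inverse-polynomial $\delta$. Every nontrivial constraint has inverse-polynomial slack, and the Gram matrix is at least $\delta^2I$. The ellipsoid method~\cite{GLS} therefore finds a feasible, nearly optimal point in polynomial time.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:split}]
For $x'\notin D$ and $j\in\{1,2,3\}$, put into $S_D(x')$ the largest point of $D$ that agrees with $x'$ outside coordinate $j$, if there is one. It lies below $x'$ because $D$ is a down-set.

For $x\in D$, let
\[
W=\{w\in\Gamma:\ w\ge x,\ \ (x_1,w_2,w_3),\ (w_1,x_2,w_3),\ (w_1,w_2,x_3)\notin D\}.
\]
If $W$ is empty, let $S_D(x)=\emptyset$. Otherwise, consider the values $\theta$ that occur as first coordinates in $W$ and for which some $\alpha\in W$ satisfies
\begin{equation}\label{eq:under}
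\alpha_2\le w_2\ \text{ and }\ \alpha_3\le w_3\qquad\text{for all }w\in W\text{ with }w_1<\theta.
\end{equation}
The smallest first coordinate qualifies vacuously. Fix the largest such $\theta$ and a corresponding $\alpha$. Among the points $w\in W$ with $w_1\le\theta$, let $\beta$ minimize the second coordinate and let $\gamma$ minimize the third. Set
\[
S_D(x)=\{(x_1,\alpha_2,\alpha_3),\ (\beta_1,\beta_2,x_3),\ (\gamma_1,x_2,\gamma_3)\}.
\]
By the definition of $W$, these points lie above $x$ and outside $D$.

Now let $x\le x'$ with $x\in D$ and $x'\notin D$. Suppose first that $x'\notin W$. Then replacing some coordinate $x'_j$ by $x_j$ gives a point of $D$. The point of $S_D(x')$ in direction $j$ therefore exists and lies above $x$, as required.

Suppose instead that $x'\in W$. We show that $x'$ lies above a point of $S_D(x)$; this is the three-voter domination property of~\cite{ABKKW}.
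\begin{itemize}
\item If $x'_1<\theta$, then $x'\ge(x_1,\alpha_2,\alpha_3)$ by~\eqref{eq:under}.
\item If $x'_1=\theta$, then $x'\ge(\beta_1,\beta_2,x_3)$ by the choice of $\beta$.
\item If $x'_1>\theta$, then $x'_2>\beta_2$ or $x'_3>\gamma_3$. Otherwise $x'$ would serve as $\alpha$ in~\eqref{eq:under} for the next first coordinate after $\theta$, contradicting maximality. Hence $x'\ge(\beta_1,\beta_2,x_3)$ or $x'\ge(\gamma_1,x_2,\gamma_3)$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:check}]
For $j\ge0$, divide $[0,2K)$ into $2^j$ equal half-open intervals, and let $I_j(x)$ be the one containing $\phi(x)$. Let $D_j(x)$ be the set of points of $\Gamma$ at which $\phi$ is smaller than the midpoint of $I_j(x)$. This is a down-set.

The \emph{$j$-successors} of $x$ are $x$ itself and those points of $S_{D_j(x)}(x)$ whose $\phi$-value lies in $I_j(x)$. There are at most four. Each $j$-successor $x^+$ is comparable with $x$, so~\eqref{eq:c2} gives
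\begin{equation}\label{eq:step}
|\bv_x-\bv_{x^+}|^2\le2K\,2^{-j}.
\end{equation}
Let $T_0(z)=\{z\}$, and let $T_{j+1}(z)$ consist of all $j$-successors of points of $T_j(z)$. Choose $J$ so large that no interval of level $J$ contains two distinct values of $\phi$. Put $T(z)=T_J(z)$.

For part (i), we find by induction points $x^j\in T_j(z)$ and $\bar x^j\in T_j(z')$ with
\[
z\le x^j\le\bar x^j\le z'\qquad\text{and}\qquad I_j(x^j)=I_j(\bar x^j).
\]
Start with $z$ and $z'$. At level $j$, both points define the same down-set $D$. If they are on the same side of $D$, keep both. Otherwise $x^j\in D$ and $\bar x^j\notin D$. Claim~\ref{cl:split} then replaces one of them by an intermediate point on the same side as the other. Since $\phi$ is monotonic, the new point has its $\phi$-value in the common interval, so it is a $j$-successor of the point it replaces. In either case the two points now share an interval of level $j+1$. At level $J$ they have the same $\phi$-value, and~\eqref{eq:c2} forces their vectors to be equal.

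For part (ii), a standard normal variable has $L^r$ norm at most $\sqrt r$ for $r\ge1$. Hence, for any $M$ centered normal variables of variance at most $s^2$, the largest absolute value has $L^r$ norm at most $M^{1/r}s\sqrt r$. There are at most $4^{j+1}$ pairs consisting of a point $x\in T_j(z)$ and a $j$-successor $x^+$. Apply the bound to the variables $\langle\bg,\bv_{x^+}-\bv_x\rangle$ with $r=m+2j+2$, so that $M^{1/r}\le2$. Every point of $T(z)$ is reached from $z$ by one step at each level. Using~\eqref{eq:c1} and~\eqref{eq:step}, we obtain
\[
\Big\|\max_{x\in T(z)}|\langle\bg,\bv_x\rangle|\Big\|_{L^m}
\le\sqrt{Km}+\sum_{j\ge0}2\sqrt{2K\,2^{-j}(m+2j+2)}\le C\sqrt{Km}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:error}]
Fix $i$ and write $\bg_s=\gamma_s\bu_i+\bg_s^\perp$, with $\bg_s^\perp$ orthogonal to $\bu_i$. The vectors $\operatorname{sgn}(\gamma_s)\bg_s^\perp$ are independent standard Gaussian vectors in $\bu_i^\perp$. Therefore
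\[
\bw_{b(i)}-\bu_i=Z\,\bu_i+\sqrt{\frac{\pi}{2t}}\;\bg,
\qquad
Z=\frac1t\sum_{s=1}^t\Big(\sqrt{\pi/2}\,|\gamma_s|-1\Big),
\]
where $\bg$ is a standard Gaussian vector in $\bu_i^\perp$. The variable $Z$ is an average of $t$ independent centered sub-Gaussian variables, so $\|Z\|_{L^m}\le C\sqrt{m/t}$. Since $0\le h_i\le1$,
\[
e_{ia}\le|Z|+\sqrt{\frac{\pi}{2t}}\max_{x\in T(x_{ia})}|\langle\bg,\bv_x\rangle|.
\]
The claim follows from Claim~\ref{cl:check}(ii).
\end{proof}

\subsection{Failure of Approximation When $d\ge4$}

We now turn to the lower bound. We say that a mapping \emph{fits} a reviewer if it reproduces all of her recommendations exactly.

\begin{lemma}\label{lem:neg}
Fix $\varepsilon\in(0,1/2)$ and $K'\ge2$. Consider datasets with four criteria, recommendations in $\{0,1\}$, and exactly $k=2\lceil\varepsilon^{-2}\ln K'\rceil$ reviews per reviewer. It is NP-hard to distinguish the following two cases.
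\begin{itemize}
\item[] \textbf{Yes:} There are four mappings such that all but an $\varepsilon$ fraction of the reviewers are fit by one of them.
\item[] \textbf{No:} $\OPT_{K'}\ge1/2-\varepsilon$, for all $p,q\in[1,\infty]$.
\end{itemize}
Moreover, each of the following strengthenings holds separately.
\begin{itemize}
\item[(a)] Using the perfect-completeness theorem of~\cite{OAI}, every reviewer is fit in the Yes case, so that $\OPT_4=0$.
\item[(b)] Assuming the Unique Games Conjecture, two mappings suffice in the Yes case.
\end{itemize}
\end{lemma}

We reduce from a gap version of graph coloring. The next lemma is a bounded-degree form of results of Dinur, Mossel, and Regev~\cite{DMR} and of Bansal and Khot~\cite{BK}; see also~\cite{GS}. We claim no novelty for it. Because the degree bound is essential here, Appendix~\ref{app} gives a proof and states the cited results that it uses.

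\begin{lemma}\label{lem:graphs}
For every $\gamma>0$ there is a $\Delta$ such that the following cases are NP-hard to distinguish for simple graphs on $n$ vertices with maximum degree at most $\Delta$.
\begin{itemize}
\item[] \textbf{Yes:} Four independent sets cover all but $\gamma n$ vertices.
\item[] \textbf{No:} Every independent set has fewer than $\gamma n$ vertices.
\end{itemize}
Using~\cite{OAI}, the four sets cover all vertices. Assuming the Unique Games Conjecture, two sets cover all but $\gamma n$ vertices.
\end{lemma}

We want to turn vertices into reviewers so that no mapping can serve two adjacent reviewers well. Spending a separate review on each edge does not work, since a conflict would then cost a reviewer only a $1/\Delta$ fraction of her reviews. Every review must take part in every conflict of its reviewer, without creating any other conflict. Four criteria are enough to arrange this.

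\begin{lemma}\label{lem:embed}
Fix $\Delta$. Given a simple graph $G$ on $\{1,\dots,n\}$ with maximum degree at most $\Delta$, one can construct in polynomial time an index set $\Xi$ and points $A(v,\xi),B(v,\xi)\in\mathbb Z^4$, for each vertex $v$ and each $\xi\in\Xi$, such that:
\begin{itemize}
\item[(i)] If $uv$ is an edge, then there is a permutation $\pi$ of $\Xi$ with $A(u,\xi)\le B(v,\pi(\xi))$ for all $\xi$.
\item[(ii)] If $uv$ is not an edge, in particular if $u=v$, then $A(u,\xi)\not\le B(v,\zeta)$ for all $\xi,\zeta$.
\end{itemize}
\end{lemma}

\begin{proof}
Color the vertices greedily with $s=\Delta^2+1$ colors so that vertices with a common neighbor receive different colors. Let $c_j(u)$ be the unique neighbor of $u$ with color $j$, or $0$ if there is none. Let $\Xi=\mathbb Z_{n+1}^s$. We read strings of $s$ digits as integers in base $n+1$, most significant digit first. Arithmetic on individual digits is modulo $n+1$.

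For a vertex $u$ and $\xi\in\Xi$, let $X$ and $Y$ be the integers with digits
\[
X:\ \ \xi_1+c_1(u),\ \dots,\ \xi_s+c_s(u),
\qquad\qquad
Y:\ \ \xi_s,\ \dots,\ \xi_1,
\]
and set $A(u,\xi)=(X,-X,Y,-Y)$.

For a vertex $v$ of color $j$ and $\zeta\in\Xi$, let $I$ and $I'$ be the sets of $s$-digit integers that begin with
\[
I:\ \ \zeta_1,\ \dots,\ \zeta_{j-1},\ \zeta_j+v,
\qquad\qquad
I':\ \ \zeta_s,\ \dots,\ \zeta_j.
\]
Both are intervals. Set $B(v,\zeta)=(\max I,\,-\min I,\,\max I',\,-\min I')$.

We have $A(u,\xi)\le B(v,\zeta)$ exactly when $X\in I$ and $Y\in I'$. Only index $j$ is constrained by both conditions, and together they read
\[
\zeta_i=\xi_i+c_i(u)\ \ \text{for }i<j,\qquad\quad
\zeta_i=\xi_i\ \ \text{for }i\ge j,\qquad\quad
c_j(u)=v.
\]
For fixed $u$ and $v$, the first two conditions define a permutation $\xi\mapsto\zeta$. The third holds if and only if $uv$ is an edge. This proves (i) and (ii).
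\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:neg}]
Take a graph from Lemma~\ref{lem:graphs} with $\gamma=\varepsilon/K'$, and apply Lemma~\ref{lem:embed}. For each vertex $v$ and each tuple
\[
(\xi^1,\dots,\xi^{k/2},\zeta^1,\dots,\zeta^{k/2})\in\Xi^k,
\]
create one reviewer of \emph{type} $v$. She reviews $k$ distinct papers, recommending $1$ at the score vectors $A(v,\xi^r)$ and $0$ at the score vectors $B(v,\zeta^r)$. The dataset has polynomial size, and all types are equally frequent.

\emph{The Yes case.} For an independent set $U$, let $f_U(x)=1$ if $x\ge A(u,\xi)$ for some $u\in U$ and $\xi\in\Xi$, and let $f_U(x)=0$ otherwise. This function is monotonic. By Lemma~\ref{lem:embed}(ii), it fits every reviewer whose type is in $U$. Taking singletons shows that every reviewer is individually monotonic, for any input graph. Taking the sets from Lemma~\ref{lem:graphs} gives the Yes case and both strengthenings.

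\emph{The No case.} For a mapping $f$, its mean error on type $v$ is
\[
\ell_f(v)=\tfrac12\,\E_\xi\big[1-f(A(v,\xi))\big]+\tfrac12\,\E_\zeta\, f(B(v,\zeta)),
\]
where $\xi$ and $\zeta$ are uniform in $\Xi$. If $uv$ is an edge, Lemma~\ref{lem:embed}(i) gives $\E_\xi f(A(u,\xi))\le\E_\zeta f(B(v,\zeta))$, and likewise with $u$ and $v$ exchanged. Adding the two inequalities gives
\[
\ell_f(u)+\ell_f(v)\ge1.
\]
Hence $\{v:\ell_f(v)<1/2\}$ is an independent set, and it has fewer than $\gamma n$ vertices.

Now fix mappings $f_1,\dots,f_{K'}$. For at least a $1-K'\gamma=1-\varepsilon$ fraction of the types $v$, we have $\ell_{f_c}(v)\ge1/2$ for every $c$. Draw a uniformly random reviewer of such a type, and let $L_c$ be her mean error under $f_c$. This is an average of $k$ independent variables in $[0,1]$, and its expectation is $\ell_{f_c}(v)$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
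\[
\E\min_cL_c\ \ge\ \frac12-\E\max_c(\E L_c-L_c)\ \ge\ \frac12-\sqrt{\frac{\ln K'}{2k}}\ \ge\ \frac{1-\varepsilon}{2}.
\]
Thus the loss for $p=q=1$ is at least $(1-\varepsilon)^2/2\ge1/2-\varepsilon$. All reviewers have the same number of reviews, so the power mean inequality gives $\|e\|_{p,q}\ge\|e\|_{1,1}$ for all $p,q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:pos} covers $d\le3$. For $d\ge4$, pad the datasets of Lemma~\ref{lem:neg} with constant criteria. Choose $\varepsilon\le1/5$ so small that $\frac12(4/5)^{1/q}\le\frac12-3\varepsilon$. Suppose that a scheme achieves error $\varepsilon$ with $K'$ mappings, where we may assume $K'\ge2$. Apply Lemma~\ref{lem:neg} with these parameters.

In the Yes case, one of the four mappings fits at least a fifth of the reviewers. Together with the constant mapping $1/2$, it shows that
\[
\OPT_K\le\OPT_2\le\tfrac12(4/5)^{1/q}\le\tfrac12-3\varepsilon.
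\]
The scheme has expected loss at most $1/2-2\varepsilon$. By Markov's inequality, its loss is below $1/2-3\varepsilon/2$ with probability bounded away from zero. In the No case its loss is always at least $1/2-\varepsilon$. Repeating the scheme distinguishes the two cases with one-sided error, so $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\section{Limits of the Two Bounds}

\subsection{Letting the Number of Mappings Grow}

Lemma~\ref{lem:neg} excludes every constant number of mappings. For finite $p,q$ and a fixed number of criteria, polylogarithmically many suffice.

\begin{proposition}\label{prop:polylog}
Fix $d\ge4$, $K$, $\varepsilon>0$, and rational $p,q\in[1,\infty)$. A randomized polynomial-time algorithm returns $O\big((\log N)^{O(1)}\big)$ mappings whose expected loss is at most $\OPT_K+\varepsilon$. The implied constants depend on the fixed parameters.
\end{proposition}

\begin{proof}
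Run the algorithm of Lemma~\ref{lem:pos} on the $d$-dimensional grid. Only the checkpoints and the value of $m$ change. For each criterion after the third, arrange its observed scores in a balanced binary search tree. The lowest common ancestor of two scores lies between them.

Given $z$, replace each of its last $d-3$ coordinates by one of its ancestors, possibly itself. This gives at most $M=(1+\log_2N)^{d-3}$ points. Apply Claim~\ref{cl:check} to each of them, within the three-dimensional slice obtained by fixing its last $d-3$ coordinates. Let $T(z)$ be the union of the resulting sets.

Property (i) holds because two points $z\le z'$ can both move to the slice given by their lowest common ancestors. Property (ii) holds with an extra factor $M^{1/m}$, which is at most $2$ for $m=\max\{p,q,\log_2M\}$. The rest of the proof uses only $m\ge p,q$. It gives $t=O(Km/\varepsilon^2)=O(\log\log N)$.
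\end{proof}

\subsection{Removing Either Relaxation}

In general, Lemma~\ref{lem:pos} needs both the extra mappings and the additive error, even with two criteria and two reviews per reviewer. This follows from a standard encoding of graphs, as in~\cite{BDK,HE}. Give vertex $v$ the score vector $z_v=(v,-v)$, so that these vectors are pairwise incomparable. For each ordered pair $(u,v)$ of adjacent vertices, create a reviewer who recommends $1$ at $z_u$ and $0$ at $z_v$.

\emph{Extra mappings.} Let $p=q=1$. Given two mappings, put $g=f_1-f_2$, which takes values in $[-1,1]$. The two reviewers of an edge $uv$ have total error $2-|g(z_u)-g(z_v)|$ under their best assignment. By convexity, the sum of these errors is minimized when $g$ takes values $\pm1$. Hence $\OPT_2=(1-\mu)/2$, where $\mu$ is the largest fraction of edges in a cut. Approximating $\mu$ within a sufficiently small additive constant is NP-hard~\cite{Has}. So one cannot take $K'=K=2$ unless $\mathrm{NP}=\mathrm{RP}$.

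\emph{Additive error.} If the graph is $4$-colorable, the indicators of its color classes extend to mappings with zero loss. Conversely, if $K'$ mappings have zero loss, then $v\mapsto\{c:f_c(z_v)=1\}$ is a proper coloring with $2^{K'}$ colors. By Lemma~\ref{lem:graphs} with $\gamma=2^{-K'}$, in the form that uses~\cite{OAI}, it is NP-hard to distinguish $\OPT_4=0$ from $\OPT_{K'}>0$.

\section{Discussion}

With one community, the number of criteria does not affect whether $L(p,q)$ aggregation is tractable. With several, it decides whether an approximation scheme exists. Changing the loss does not help, because the hard datasets of Lemma~\ref{lem:neg} are the same for all $p$ and $q$.

These are worst-case statements about the model of~\cite{NSP}, in which criteria scores are real numbers. Our hard instances use polynomially many scores per criterion. If all scales are fixed finite sets, then there are only finitely many mappings, and the asymptotic question disappears. The theorem therefore does not predict how a heuristic will behave on a particular conference. Nor do we claim that our algorithm satisfies analogues of the axioms of~\cite{NSP}.

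Several quantitative questions remain. We do not know whether the exponential dependence on $K/\varepsilon^2$ in Lemma~\ref{lem:pos} is necessary. For four criteria, the number of mappings that an efficient algorithm needs is unbounded (unless $\mathrm{NP}=\mathrm{RP}$) and at most polylogarithmic, and its growth rate is open. Finally, our lower bound uses $O(\varepsilon^{-2}\log K')$ reviews per reviewer, and we do not know whether it persists with two.

\appendix

\section{Proof of Lemma~\ref{lem:graphs}}\label{app}

We run the reduction of~\cite{DMR} along the edges of expanders, which keeps the degree bounded.

\subsection{Results That We Use}

A \emph{$\kappa$-to-1 game} is a finite multiset $E$ of constraints. Each constraint $e$ has a left variable $l(e)$, a right variable $r(e)$, and a map $\pi_e:\Sigma\to\Sigma'$ whose fibers have size at most $\kappa$. A labeling assigns elements of $\Sigma$ to left variables and elements of $\Sigma'$ to right variables. It satisfies $e$ if $\pi_e$ maps the label of $l(e)$ to the label of $r(e)$. The \emph{value} is the largest fraction of constraints that a labeling satisfies. Weighted games can be put in this form by rounding weights and repeating constraints, with an arbitrarily small change in value.

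\begin{fact}\label{f:games}
For every $\eta>0$ there are fixed alphabets for which it is NP-hard to distinguish 2-to-1 games of value at least $1-\eta$ from those of value at most $\eta$~\cite{DKKMS,KMS}. By~\cite{OAI}, one may replace $1-\eta$ by $1$.
\end{fact}

The Unique Games Conjecture~\cite{Kho} is the first of these statements for 1-to-1 games.

Let $\Omega$ be a finite set with the uniform measure. For $F:\Omega^R\to[0,1]$, let $F=\sum_{S\subseteq[R]}F_S$ be its orthogonal (Efron--Stein) decomposition, and define
\[
\Inf_b^{\le h}(F)=\sum_{S\ni b,\ |S|\le h}\E F_S^2.
\]
The sum of these quantities over all coordinates $b$ is at most $h$.

\begin{fact}[\cite{DMR}]\label{f:dmr}
Let $T$ be a symmetric, irreducible, aperiodic Markov operator on $\Omega$. For every $\alpha>0$ there are $\tau>0$ and $h$, independent of $R$, with the following property. If $F,F':\Omega^R\to[0,1]$ have means at least $\alpha$ and $\langle F,T^{\otimes R}F'\rangle=0$, then some coordinate $b$ has both $\Inf_b^{\le h}(F)\ge\tau$ and $\Inf_b^{\le h}(F')\ge\tau$.
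\end{fact}

\begin{fact}[see~\cite{HLW}]\label{f:exp}
For every $\lambda>0$ there is a $D$ such that, on any number of vertices, one can construct in polynomial time a $D$-regular multigraph (loops allowed) whose random-walk operator is within $\lambda$ of the averaging operator in operator norm.
\end{fact}

\subsection{Construction}

We use a graph $H$ on a color set $\Lambda$, and a Markov operator $T$ on $\Omega=\Lambda^\kappa$.

For $\kappa=2$, let $H$ be the complete graph on four colors. The operator $T$ moves only between ordered pairs that share no color. Its transition probability is $1/12$ if both pairs are constant, $1/8$ if exactly one is, and $3/8$ if neither is. The row sums are $3/12+6/8=1$ and $2/8+6/8=1$.

For $\kappa=1$, choose $s\ge1/\gamma$. Let $H$ be the complete bipartite graph $K_{s,s}$ together with a color $*$ that is adjacent to every color, including itself. The transition probability is $2/(2s+1)$ along edges of $K_{s,s}$, and $1/(2s+1)$ along edges at $*$.

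In both cases $T$ is symmetric, irreducible, and aperiodic. Moreover, $T(\omega,\omega')>0$ implies that every entry of $\omega$ is adjacent in $H$ to every entry of $\omega'$.

We choose parameters in the following order. Let $\alpha=\gamma/4$, take $\tau$ and $h$ from Fact~\ref{f:dmr}, and put $L=\lceil4h/\tau\rceil$. Let $\lambda=\alpha^2/(20L^2)$, and take $D$ from Fact~\ref{f:exp}. Finally, take a game with $\eta\le\min\{\lambda,\gamma/(4D^2)\}$.

Place an expander on each set of constraints that share a left variable, and let $W_l$ be the resulting random-walk operator on $E$. Define $W_r$ in the same way for right variables. Let $J_l$ and $J_r$ be the operators that average over these sets. Then $\|W_l-J_l\|\le\lambda$ and $\|W_r-J_r\|\le\lambda$. A \emph{link} is a walk $(e,e_1,e_2,e')$ whose three steps follow $W_l$, $W_r$, and $W_l$. A random link starts at a uniform $e$.

The graph $G_0$ has vertex set $E\times\Lambda^\Sigma$. Join $(e,x)$ and $(e',x')$ if there is a link $(e,e_1,e_2,e')$ such that $x_a$ and $x'_{a'}$ are adjacent in $H$ whenever $\pi_{e_1}(a)=\pi_{e_2}(a')$. Its degree is at most $D^3|\Lambda|^{|\Sigma|}$.

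The graph $G_0$ may have loops. To obtain a simple graph $G$, replace each vertex by $\lceil2/\gamma\rceil$ copies, and join two distinct copies whenever their originals are adjacent. The degree of $G$ is bounded by a constant depending only on $\gamma$.

\subsection{The Yes Case}

Fix a labeling that satisfies at least a $1-\eta$ fraction of the constraints. Discard $e$ if some link $(e,e_1,e_2,e')$ has $e_1$ or $e_2$ unsatisfied. The discarded fraction is at most $(D+D^2)\eta\le\gamma/2$. Nothing is discarded if all constraints are satisfied.

For each remaining $e$, give $(e,x)$ the color $x_a$, where $a$ is the label of $l(e)$. Along any link from $e$, the labels of $l(e)$ and $l(e')$ have the same image, namely the label of $r(e_1)=r(e_2)$. Hence adjacent colored vertices receive colors that are adjacent in $H$.

For $\kappa=2$ this is a proper $4$-coloring of the colored vertices. For $\kappa=1$, also discard the vertices colored $*$, a fraction of at most $1/(2s+1)\le\gamma/2$. The two sides of $K_{s,s}$ then give a proper $2$-coloring of the rest. In both cases the coloring passes to the copies in $G$.

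\subsection{The No Case}

Suppose that the value is at most $\eta$, but $G$ has an independent set of density at least $\gamma$. Let $U$ consist of the vertices of $G_0$ with at least two copies in that set. Then $U$ spans no edge or loop, and it has density at least $\gamma/2=2\alpha$. Let $F_e$ be the indicator of $\{x:(e,x)\in U\}$, and call $e$ \emph{good} if $\E F_e\ge\alpha$. At least an $\alpha$ fraction of the constraints are good. For good $e$, the list
\[
\mathcal L_e=\{a\in\Sigma:\ \Inf_a^{\le2h}(F_e)\ge\tau/2\}
\]
has at most $L$ elements.

Consider a link $(e,e_1,e_2,e')$ with $e$ and $e'$ good. Group the coordinates of $F_e$ by the fibers of $\pi_{e_1}$, padding each fiber to size $\kappa$ with dummy coordinates. This gives a function $F$ on $\Omega^{\Sigma'}$. Define $F'$ in the same way from $F_{e'}$ and $\pi_{e_2}$. Since $U$ spans no edge or loop, $\langle F,T^{\otimes\Sigma'}F'\rangle=0$. Fact~\ref{f:dmr} gives a coordinate $b$ that is influential for both functions. A set of at most $h$ fibers contains at most $2h$ original coordinates, so
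\[
\Inf_b^{\le h}(F)\le\sum_{a\in\pi_{e_1}^{-1}(b)}\Inf_a^{\le2h}(F_e),
\]
and likewise for $F'$. Thus some $a\in\mathcal L_e$ and $a'\in\mathcal L_{e'}$ satisfy $\pi_{e_1}(a)=\pi_{e_2}(a')$.

We use inner products with respect to the uniform measure on $E$. If $\psi$ is the indicator of the good constraints, then a random link has two good ends with probability
\[
\langle W_l\psi,W_rW_l\psi\rangle\ \ge\ \|J_rJ_l\psi\|^2-3\lambda\ \ge\ \alpha^2-3\lambda.
\]
Let $\chi(e)\in\R^\Sigma$ be the uniform distribution on $\mathcal L_e$, or zero if $e$ is not good or its list is empty. Let $\Pi$ push the vector at each constraint $e$ forward along $\pi_e$. Then $\|\chi\|\le1$ and $\|\Pi\|\le\sqrt2$. Draw a random link, and then draw labels independently from the lists at its two ends. The probability that their images agree is
\[
\langle\Pi W_l\chi,\ W_r\Pi W_l\chi\rangle\ \ge\ \frac{\alpha^2-3\lambda}{L^2}\ \ge\ 17\lambda.
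\]
Replacing each of the three walk operators by its averaging operator changes this quantity by at most $2\lambda$. Hence $\|J_r\Pi J_l\chi\|^2\ge11\lambda>\eta$.

On the other hand, $J_l\chi$ assigns a sub-probability distribution to each left variable, and $J_r\Pi J_l\chi$ assigns one to each right variable. Draw all labels independently from these distributions, placing any missing mass arbitrarily. The expected fraction of satisfied constraints is at least
\[
\langle\Pi J_l\chi,\ J_r\Pi J_l\chi\rangle=\|J_r\Pi J_l\chi\|^2>\eta.
\]
This contradicts the bound on the value, and completes the proof. \qed

\end{document}
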